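# Convex Differentiable Penalty Functions for Monotone Affine Implicit Complementarity Problems with o(n) Newton or Gauss–Newton Steps per Digit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct two twice continuously differentiable convex penalty functions for monotone affine implicit complementarity problems in $n$ variables. They are finite everywhere, vanish exactly at the solutions, and contain no parameter that depends on the data or the accuracy. If the solution set is nonempty and bounded, Newton's method with unit steps on the first function reaches residual $\epsilon$ from every starting point in $O(n^{3/4}\ln^{3/2}n\,\ln(M/\epsilon))$ iterations. Here $M$ depends on the initial residual and the size of a level set. The second function is the squared norm of a system of $8n+2$ continuously differentiable equations. The Gauss–Newton method with unit steps on this system needs $O(\sqrt n\ln n\,\ln(M/\epsilon))$ iterations whenever a solution exists, with $M$ depending on the initial residual and the size of one solution. The system is obtained from Nash's embedding theorem, but its Gauss–Newton step is explicit. All bounds count iterations in exact arithmetic.

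**Key words.** implicit complementarity problems, convex penalty function, Newton's method, Gauss–Newton method, iteration complexity

**AMS subject classifications.** 90C33, 65K15, 90C60

## 1. Introduction

Given continuously differentiable maps $H,F:\mathbb R^n\to\mathbb R^n$, the implicit complementarity problem asks for a point $x$ with

$$H(x)\le 0,\qquad F(x)\le 0,\qquad \langle H(x),F(x)\rangle=0. \tag{1.1}$$

We measure the violation of these conditions by

$$r(x):=\max\{H_1(x),\dots,H_n(x),F_1(x),\dots,F_n(x),\langle H(x),F(x)\rangle\}.$$

This residual is nonnegative and vanishes exactly at the solutions.

We call $(H,F)$ *monotone at $x$* if $h\mapsto(\nabla H(x)h,\nabla F(x)h)$ is injective and $\langle\nabla H(x)h,\nabla F(x)h\rangle\ge0$ for all $h$. If $H$ and $F$ are also affine, we call (1.1) a *monotone affine problem*. For $H(x)=x$ this is the linear complementarity problem with a positive semidefinite matrix, which includes linear and convex quadratic programming.

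Unconstrained differentiable reformulations of (1.1) were developed in [7, 8, 19], partly on the basis of Fischer's function [4]. Tian, Li and Yang [18] introduced the penalized equations

$$\rho H(x)\circ F(x)+[H(x)]_+^{1+\frac1p}+[F(x)]_+^{1+\frac1p}=0 \tag{1.2}$$

and minimized their squared norm by a Gauss–Newton method. They sought a differentiable formulation in the original variables that a standard solver can handle from any starting point. Their rate of convergence concerns the roots of (1.2) as $\rho\to0$. It leaves open how many iterations such a solver must take. We study this question, allowing ourselves to change the penalty function.

Otemissov and Abdikarimova [15] gave a twice differentiable convex merit function for linear programming and minimized it by a regularized Newton method. Dai, Diao, Liu and Zhang [3] obtained a square-root iteration bound for a smoothing Newton method, which uses an initialization phase and a varying parameter. Interior-point methods also attain square-root bounds [1, 10, 14]; see [11, 13] for recent work.

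The classical result closest to ours is the method of Iri and Imai [5]. It applies Newton's method with a line search to a convex form of Karmarkar's potential [9], starting from a strictly feasible point. Its iteration bound is linear in the number of inequalities. The square-root variant of Sturm and Zhang [17] modifies the algorithm and measures progress by a primal–dual potential.

We construct fixed convex functions $\Psi_1$ and $\Psi_0$ with the following properties for monotone affine problems. Put $N:=n+1$ and $q:=\ln(8N)$, and let $x^0\in\mathbb R^n$ be arbitrary.

* Suppose that the solution set is nonempty and bounded. The iteration $x^{k+1}=x^k-\nabla^2\Psi_1(x^k)^{-1}\nabla\Psi_1(x^k)$ satisfies
$$\min\{r(x^k),1\}\le M\exp\Big(-\frac{k}{1500\,N^{3/4}q^{3/2}}\Big)$$
(Theorem 3.3).
* Suppose only that a solution exists. We have $\Psi_0=\|\mathcal G\|^2$ for a continuously differentiable map $\mathcal G$, and the Gauss–Newton method with unit steps for $\mathcal G(x)=0$ satisfies
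$$\min\{r(x^k),1\}\le M\exp\Big(-\frac{k}{1500\,N^{1/2}q}\Big)$$
(Theorem 3.6).

The data enter only through the factors $M$, which are given in the theorems. We know of no earlier bound of order $o(n)$ per digit for Newton's method on one fixed convex penalty function from arbitrary starting points. We claim no improvement over interior-point methods.

Several ingredients come from interior-point theory. The multiplicative potential is from [5, 9]. The homogenization of a monotone problem is from [1], and the search for a recession direction of a shifted homogeneous problem is from [14]. Raising the smallest complementarity products is a device of target-following methods [6], and powers of order $\ln n$ are used in [16]. The new point is that these can be combined in a potential whose exponential is convex and whose squared Newton decrement is at least of order $\sqrt n/\ln n$ at every point that is not a solution. The iterates therefore need not stay near a path.

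Section 2 constructs the penalty functions. Section 3 analyzes the two methods, and Section 4 discusses the limits of the results.

**Notation.** We write $\mathcal I:=\{1,\dots,n\}$ and $\mathcal I_0:=\{0\}\cup\mathcal I$. Sums run over $\mathcal I_0$ unless stated otherwise. The norm $\|\cdot\|$ is Euclidean, $\circ$ is the componentwise product, and $\nabla H$ is the Jacobian of $H$.

## 2. Convex Differentiable Penalty Functions

We work with $z=(a,b)\in\mathbb R^{2n}$ and later substitute $z(x):=(-H(x),-F(x))$. Let

$$\mathcal C:=\{z: a\ge0,\ b\ge0,\ \langle a,b\rangle=0\},\qquad r(z):=\max_{i\in\mathcal I}\max\{-a_i,-b_i,\langle a,b\rangle\},$$

so that $r(x)=r(z(x))$.

**Definition 2.1.** *A subspace $L\subset\mathbb R^{2n}$ is monotone if it has dimension $n$ and $\langle d^a,d^b\rangle\ge0$ for all $d=(d^a,d^b)\in L$.*

Thus $(H,F)$ is monotone at $x$ exactly when the range of $\nabla z(x)$ is a monotone subspace.

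For $t>r(z)$, define the positive numbers

$$X_0:=\frac1t,\quad Y_0:=1-\frac{\langle a,b\rangle}{t},\qquad X_i:=1+\frac{a_i}t,\quad Y_i:=1+\frac{b_i}t\quad(i\in\mathcal I),$$

$$w_i:=X_iY_i\quad(i\in\mathcal I_0),\qquad \mu:=\Big(\sum w_i^{-q}\Big)^{-1/q}.$$

With $c:=\sqrt N/4$ and $\beta\in\{0,1\}$, our potential is

$$V_\beta(z,t):=-N\ln\mu-\beta\sum\ln w_i+c\ln t. \tag{2.1}$$

We also put $\pi_i:=(\mu/w_i)^q$ and $\lambda_i:=N\pi_i+\beta$. Note that $\sum\pi_i=1$, $\mu\le w_i$ and $q\ge\ln16>2.77$.

A vector $u=(d,\alpha)\in\mathbb R^{2n}\times\mathbb R$ determines the line $(z+\tau d,(1+\tau\alpha)t)$. We associate with it the linear forms

$$\xi_i:=\frac{d^a_i-\alpha a_i}{t+a_i},\qquad \zeta_i:=\frac{d^b_i-\alpha b_i}{t+b_i}\qquad(i\in\mathcal I),$$

$$\xi_0:=-\alpha,\qquad \zeta_0:=\frac{\alpha\langle a,b\rangle-\langle d^a,b\rangle-\langle a,d^b\rangle}{t-\langle a,b\rangle},$$

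together with $v_i:=\xi_i+\zeta_i$ and $\bar v:=\sum\pi_iv_i$. Let

$$Q:=\frac{\langle d^a,d^b\rangle}{t^2},\qquad \kappa_0:=\frac{Q}{w_0},\q\quad \kappa_i:=0\ \ (i\in\mathcal I),\qquad s_i:=\xi_i^2+\zeta_i^2+2\kappa_i .$$

Finally, set

$$\gamma(u):=c\alpha-\sum\lambda_iv_i,\qquad |u|^2:=\sum\frac{w_i}{\mu}(\xi_i^2+\zeta_i^2),$$

$$E(u):=Nq\sum\pi_i(v_i-\bar v)^2+\sum\lambda_is_i+c\alpha^2 .$$

The forms $\xi_i,\zeta_i$ determine $u$, so $|\cdot|$ is a norm. If $Q\ge0$, every term of $E(u)$ is nonnegative, and $E(u)>0$ unless $u=0$.

**Lemma 2.2.** *For every $u$ we have*

$$\sum w_i\xi_i\zeta_i=Q. \tag{2.2}$$

*The first and second derivatives of $V_\beta$ along the line determined by $u$, taken at $\tau=0$, are $\gamma(u)$ and $E(u)-2\alpha\gamma(u)$.*

*Proof.* The terms of (2.2) with $i\in\mathcal I$ add up to $\langle d^a-\alpha a,d^b-\alpha b\rangle/t^2$. The term with $i=0$ is

$$\big(\alpha\langle d^a,b\rangle+\alpha\langle a,d^b\rangle-\alpha^2\langle a,b\rangle\big)/t^2 .$$

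Their sum is $Q$.

Put $\sigma:=\tau/(1+\tau\alpha)$. Substitution gives, along the line,

$$X_i(\tau)=X_i(1+\sigma\xi_i),\qquad Y_i(\tau)=Y_i\big(1+\sigma(\zeta_i-\tau\kappa_i)\big)\qquad(i\in\mathcal I_0). \tag{2.3}$$

At $\tau=0$ we thus have $(\ln w_i)'=v_i$ and $(\ln w_i)''=-s_i-2\alpha v_i$. Since $-N\ln\mu=(N/q)\ln\sum e^{-q\ln w_i}$, the first derivative of $V_\beta$ is $\gamma(u)$, and the second is

$$Nq\sum\pi_i(v_i-\bar v)^2+\sum\lambda_i(s_i+2\alpha v_i)-c\alpha^2 .$$

Now substitute $\sum\lambda_iv_i=c\alpha-\gamma(u)$. □

By (2.2) and $\mu\le w_i$, whenever $Q\ge0$ we have

$$\sum(\xi_i^2+\zeta_i^2)\le|u|^2,\qquad 2\kappa_0\le|u|^2,\qquad |\alpha|\le|u|. \tag{2.4}$$

**Lemma 2.3.** *For $z\notin\mathcal C$, the function $V_\beta(z,\cdot)$ has exactly one stationary point $t(z)$ in $(r(z),\infty)$, and this point is its minimizer. The functions $t(z)$ and $\overline V_\beta(z):=V_\beta(z,t(z))$ are infinitely differentiable outside $\mathcal C$. With all forms evaluated at $(z,t(z))$, the value $\gamma(d,\alpha)$ does not depend on $\alpha$, and*

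$$\langle\nabla\overline V_\beta(z),d\rangle=\gamma(d,\alpha),\qquad \langle d,\nabla^2\overline V_\beta(z)d\rangle=\min_\alpha\{E(d,\alpha)-2\alpha\gamma(d,\alpha)\}. \tag{2.5}$$

*Proof.* As $t\downarrow r(z)>0$ or $t\to\infty$, all the $w_i$ stay bounded and at least one tends to zero. Hence $V_\beta(z,t)\to+\infty$ at both ends of the interval. At a stationary point, Lemma 2.2 with $u=(0,1)$ gives

$$t^2\partial_t^2V_\beta=E(0,1)\ge c>0. \tag{2.6}$$

Every stationary point is therefore a strict local minimizer, so there is exactly one. The implicit function theorem gives smoothness. The identities (2.5) are the envelope formula and the Schur complement formula for a partial minimum. □

We now define the penalty functions. Let

$$D_1:=\frac{N^{1/4}}{250\,q^{3/2}},\qquad D_0:=\frac{N^{1/2}}{500\,q},$$

$$f_\beta(z):=\begin{cases}\exp\big(\overline V_\beta(z)/D_\beta\big),&z\notin\mathcal C,\\ 0,&z\in\mathcal C,\end{cases}\qquad \Psi_\beta(x):=f_\beta(-H(x),-F(x)). \tag{2.7}$$

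The function $f_\beta$ depends only on $n$. Its evaluation is a minimization in one variable with a single stationary point.

**Lemma 2.4.** *The function $f_\beta$ is twice continuously differentiable on $\mathbb R^{2n}$. Moreover, let $z$ range over a bounded set, with $0<r:=r(z)\le1/2$. Then*

$$f_\beta(z)=O(r^{300}),\qquad \nabla\overline V_\beta(z)=O(r^{-4}),\qquad |(d,0)|=O(r^{-6})\|d\|, \tag{2.8}$$

*where the norm $|\cdot|$ is taken at $(z,t(z))$.*

*Proof.* Let $K$ denote constants that depend only on $n$ and the bounded set. At $t=2r$ all the $w_i$ are at least $1/4$, so

$$\overline V_\beta(z)\le K+c\ln r .$$

As $c/D_\beta>300$ for both values of $\beta$, the first estimate follows.

At $t=t(z)>r$ we have $X_i,Y_i\le K/r$, and therefore

$$\overline V_\beta(z)\ge-N\ln\mu-\beta N\ln(K/r^2)+c\ln r .$$

The two bounds on $\overline V_\beta$ give $\mu\ge r^2/K$. Hence $X_i,Y_i\ge r^3/K$ and $w_i/\mu\le K/r^4$. For $\|d\|\le1$ and $|\alpha|\le1$, the quantities $\xi_i,\zeta_i,\kappa_i$ are then $O(r^{-4})$. This proves the other two estimates.

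It also shows that the quadratic form $E-2\alpha\gamma$ has coefficients $O(r^{-8})$. By (2.5) and (2.6), $\nabla^2\overline V_\beta=O(r^{-16})$. Since $r$ is locally Lipschitz and vanishes on $\mathcal C$, each of $f_\beta$, $\nabla f_\beta$ and $\nabla^2f_\beta$ is $O(\operatorname{dist}(z,\mathcal C)^2)$ as $z$ approaches a point of $\mathcal C$ from outside. Thus the first and second derivatives exist on $\mathcal C$, vanish there, and are continuous. □

The next lemma is the main estimate. It holds at every $(z,t)$, however unequal the products $w_i$ are.

**Lemma 2.5.** *Let $t>r(z)$, and let $L$ be a monotone subspace. The set $\{u\in L\times\mathbb R:\gamma(u)=-1\}$ is nonempty. Its element $\hat u$ of least norm $|\cdot|$ satisfies*

$$|\hat u|\le\frac4{\sqrt N},\qquad E(\hat u)\le\frac{44\,q}{\sqrt N}. \tag{2.9}$$

*Proof.* On $L\times\mathbb R$ we have $Q\ge0$, so (2.2) gives

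$$\mu|u|^2=\sum w_iv_i^2-2Q\le\sum w_iv_i^2. \tag{2.10}$$

The linear map $u\mapsto(v_i)_{i\in\mathcal I_0}$ from $L\times\mathbb R$ to $\mathbb R^N$ is therefore injective, and hence bijective.

Let $J:=\{i\in\mathcal I_0:w_i\le e\mu\}$. For $i\notin J$ we have $\pi_i<e^{-q}=1/(8N)$. Consequently $\sum_{i\in J}\pi_i\ge7/8$, and the largest $\pi_i$ has its index in $J$. The number $\Theta:=N(\sum_{i\in J}\pi_i^2)^{1/2}$ thus satisfies

$$\Theta\ge\tfrac78\sqrt N,\qquad c\le\tfrac27\Theta,\qquad N\pi_i\le\Theta\quad(i\in\mathcal I_0). \tag{2.11}$$

Choose $u\in L\times\mathbb R$ with $v_i=N\pi_i$ for $i\in J$ and $v_i=0$ otherwise. By (2.10), $|u|^2\le e\Theta^2$. By (2.4) and (2.11),

$$-\gamma(u)\ge\Theta^2-c|u|\ge\big(1-\tfrac27\sqrt e\big)\Theta^2\ge\tfrac12\Theta^2 .$$

Rescaling $u$ shows that $\hat u$ exists and that

$$|\hat u|^2\le4e/\Theta^2\le11/\Theta^2 .$$

Together with (2.11), this gives the first inequality of (2.9).

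For every $u\in L\times\mathbb R$, relations (2.4) and (2.11) give

$$Nq\sum\pi_i(v_i-\bar v)^2\le q\Theta\sum v_i^2\le2q\Theta|u|^2,\qquad \sum\lambda_is_i\le2(\Theta+1)|u|^2 .$$

Since $N\ge2$, we have $2+c\le2\Theta$. Hence

$$E(u)\le(2q+4)\Theta|u|^2\le3.5\,q\Theta|u|^2 .$$

In particular, $E(\hat u)\le38.5\,q/\Theta\le44\,q/\sqrt N$. □

**Theorem 2.6.** *Let $\beta\in\{0,1\}$.*

(a) *For continuously differentiable $H$ and $F$, the function $\Psi_\beta$ is nonnegative and continuously differentiable, and its zeros are the solutions of (1.1).*

(b) *If $\nabla\Psi_\beta(x)=0$ and $(H,F)$ is monotone at $x$, then $x$ solves (1.1).*

(c) *For a monotone affine problem, $\Psi_\beta$ is convex and twice continuously differentiable. Its Hessian is positive definite at every point that is not a solution.*

*Proof.* Part (a) follows from (2.7) and Lemma 2.4.

For (b), suppose that $x$ is not a solution, and let $L$ be the range of $\nabla z(x)$. Lemma 2.5 and (2.5) give a direction in which $\Psi_\beta$ has a negative derivative.

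For (c), let $x$ be a point that is not a solution, let $h\ne0$, and put $d=\nabla z(x)h\neq0$. By (2.5),

$$\langle h,\nabla^2\Psi_\beta(x)h\rangle=\frac{\Psi_\beta(x)}{D_\beta}\min_\alpha\Big\{E(d,\alpha)-2\alpha\gamma(d,\alpha)+\frac{\gamma(d,\alpha)^2}{D_\beta}\Big\}. \tag{2.12}$$

We have $2|\alpha\gamma|\le c\alpha^2/2+2\gamma^2/c$ and $c\ge2D_\beta$. The expression in braces is therefore at least $E(d,\alpha)/2>0$. At a solution the Hessian vanishes, so it is positive semidefinite everywhere. □

Part (b) covers nonlinear problems and, unlike [18, Theorem 3.2], does not assume that $x$ is feasible. Its hypothesis concerns the pair $(H,F)$, whereas [18] imposes monotonicity on each map separately.

## 3. Numerical Methods

Throughout this section, (1.1) is a monotone affine problem and $L$ is the range of $\nabla z$. If an algorithm reaches a solution, all later iterates are taken to equal that solution.

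### 3.1. Convergence Analysis

We first estimate the change of the potential over a finite step. Put $\delta:=1/(20q)<0.019$.

**Lemma 3.1.** *Let $t>r(z)$ and $u=(d,\alpha)\in L\times\mathbb R$. Assume that $\xi_i^2\le\delta^2$ and $\zeta_i^2\le\delta^2$ for all $i\in\mathcal I_0$, that $2\kappa_0\le\delta^2$, and that $\gamma(u)\le0$. Then $(1+\alpha)t>r(z+d)$, and*

$$V_\beta\big(z+d,(1+\alpha)t\big)\le V_\beta(z,t)+0.98\,\gamma(u)+2E(u).$$

*Proof.* A superscript $+$ marks values at the new point. As $|\alpha|=|\xi_0|\le\delta$, we have $\sigma:=1/(1+\alpha)\in[0.98,1.02]$. By (2.3) with $\tau=1$, all $X_i^+$ and $Y_i^+$ are positive. This proves the first assertion.

Apply the inequality $\ln(1+y)\ge y-0.6y^2$, valid for $|y|\le0.1$, to (2.3). It gives

$$\ln\frac{X_i^+}{X_i}\ge\sigma\xi_i-\xi_i^2,\qquad \ln\frac{Y_i^+}{Y_i}\ge\sigma\zeta_i-\zeta_i^2-2\kappa_i,$$

and hence

$$\ln(w_i^+/w_i)\ge\sigma v_i-s_i. \tag{3.1}$$

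Put $y_i:=s_i-\sigma(v_i-\bar v)$. Since $0\le s_i\le3\delta^2$ and $|v_i-\bar v|\le4\delta$, we have $q|y_i|\le1/4$. For $|y|\le1/4$ we have $e^y\le1+y+0.6y^2$. Therefore

$$\begin{aligned}
-N\ln\frac{\mu^+}{\mu}
&=\frac Nq\ln\sum\pi_i\Big(\frac{w_i}{w_i^+}\Big)^q
\le-N\sigma\bar v+\frac Nq\ln\sum\pi_ie^{qy_i}\\
&\le-N\sigma\bar v+N\sum\pi_is_i+0.6\,Nq\sum\pi_iy_i^2\\
&\le-N\sigma\bar v+2N\sum\pi_is_i+2Nq\sum\pi_i(v_i-\bar v)^2 .
\end{aligned}$$

The last step uses $y_i^2\le6\delta^2s_i+2\sigma^2(v_i-\bar v)^2$.

By (3.1), the second term of (2.1) changes by at most $-\beta\sigma\sum v_i+\beta\sum s_i$. The third term changes by

$$c\ln(1+\alpha)=-c\ln(1-\sigma\alpha)\le c\sigma\alpha+c\alpha^2 .$$

The total change is at most $\sigma\gamma(u)+2E(u)$. □

Next we compare the potential with the residual. If $x^*$ is a solution, set

$$B:=1+\|H(x^*)\|_1+\|F(x^*)\|_1 .$$

If the solution set is nonempty and bounded, set

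$$R:=\max\{\|z(x)\|_\infty:r(x)\le1\}.$$

This number is finite. Indeed, $\langle H,F\rangle$ is convex by monotonicity, so $r(x)$ is convex. A finite convex function with a nonempty bounded set of minimizers has bounded sublevel sets.

**Lemma 3.2.** *Suppose that $x$ is not a solution. Then*

$$\overline V_\beta(z(x))\le3N\ln(4+8r(x)). \tag{3.2}$$

*For $\beta=0$, assume that a solution exists and put $M_0:=B$. For $\beta=1$, assume that the solution set is nonempty and bounded and put $M_1:=1+4R$. Then*

$$\min\{r(x),1\}\le M_\beta\exp\big(\overline V_\beta(z(x))/(3N)\big). \tag{3.3}$$

*Proof.* Write $z=z(x)$. At $t=1+2r(x)$ every $w_i$ is at least $1/(4t)$. Since $N^{1/q}\le e$, we get $\mu\ge1/(4et)$. Hence

$$V_\beta(z,t)\le2N\ln(4t)+N+c\ln t\le3N\ln(4t),$$

which proves (3.2).

Now let $t=t(z)$ and $t_1:=\min\{t,1\}$, and write $z^*=(a^*,b^*)=z(x^*)$ for a solution $x^*$. Since $r(x)<t$, it suffices to show that

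$$V_\beta(z,t)\ge3N\ln(t_1/M_\beta).$$

(I) Let $\beta=0$. Monotonicity and $\langle a^*,b^*\rangle=0$ give

$$\langle a,b\rangle\ge\langle a,b^*\rangle+\langle a^*,b\rangle\ge-t\|z^*\|_1 .$$

Thus $Y_0\le B$ and $\mu\le w_0\le B/t$. It follows that

$$V_0(z,t)\ge-N\ln B+(N+c)\ln t\ge3N\ln(t_1/B).$$

(II) Let $\beta=1$. If $t\le1$, then $\|z\|_\infty\le R$. If $t>1$, convexity gives $r(x^*+(x-x^*)/t)\le1$, so $\|z\|_\infty\le2tR$. In both cases,

$$\bar w:=\frac1N\sum w_i=\frac1N\Big(n+\frac{1+\sum_{i\in\mathcal I}(a_i+b_i)}t\Big)\le\frac{1+4R}{t_1}.$$

By $\mu\le\bar w$ and the inequality of arithmetic and geometric means,

$$V_1(z,t)\ge-2N\ln\bar w+c\ln t\ge3N\ln(t_1/M_1).\qquad\square$$

### 3.2. Newton's Method

**Algorithm 1.** Choose any $x^0\in\mathbb R^n$. While $r(x^k)>0$, set

$$x^{k+1}:=x^k-\nabla^2\Psi_1(x^k)^{-1}\nabla\Psi_1(x^k).$$

**Theorem 3.3.** *Suppose that (1.1) is a monotone affine problem whose solution set is nonempty and bounded. Then Algorithm 1 is well defined from every starting point. For all $k\ge0$ it satisfies $\Psi_1(x^{k+1})\le e^{-1/2}\Psi_1(x^k)$ and*

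$$\min\{r(x^k),1\}\le(1+4R)\big(4+8r(x^0)\big)\exp\Big(-\frac{k}{1500\,N^{3/4}q^{3/2}}\Big).$$

*Proof.* The step is well defined by Theorem 2.6(c). Suppose that $x^k$ is not a solution, and evaluate all forms at $z=z(x^k)$ and $t=t(z)$. Write $D=D_1$. From $N\ge2$ and $q\ge\ln16$ we obtain

$$\frac{qD}{\sqrt N}\le\frac1{495},\qquad \frac Dc\le\frac1{300},\qquad \frac{qD^2}{\sqrt N}=\frac1{62500\,q^2}. \tag{3.4}$$

By (2.5) and (2.12), the Newton step $d=z(x^{k+1})-z(x^k)$ is the first component of the minimizer $u^*$ of

$$\gamma(u)+\tfrac12\Big(E(u)-2\alpha\gamma(u)+\frac{\gamma(u)^2}{D}\Big)\qquad\text{over }u=(d,\alpha)\in L\times\mathbb R .$$

The quadratic form here is positive definite, as shown in the proof of Theorem 2.6. Let $\bar u=(\bar d,\bar\alpha)$ minimize it subject to $\gamma(u)=-1$. Equivalently, $\bar u$ minimizes $E(u)+2\alpha$ under this constraint. Then

$$u^*=\eta\bar u,\qquad \frac1\eta=\frac1D+E(\bar u)+2\bar\alpha. \tag{3.5}$$

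Comparing $\bar u$ with the vector $\hat u$ of Lemma 2.5 gives

$$E(\bar u)+2\bar\alpha\le E(\hat u)+2|\hat u|\le\frac{44q+8}{\sqrt N}\le\frac{47q}{\sqrt N}.$$

On the other hand, $E(\bar u)\ge c\bar\alpha^2$ implies

$$E(\bar u)+2\bar\alpha\ge-\frac1c\qquad\text{and}\qquad E(\bar u)+2\bar\alpha\ge\frac{E(\bar u)}2-\frac2c .$$

Since $2/c=8/\sqrt N$, these inequalities together with (3.4) and (3.5) yield

$$E(\bar u)\le\frac{100\,q}{\sqrt N},\qquad 0.91D\le\eta\le1.01D .$$

As $E(u^*)=\eta^2E(\bar u)$, a second use of (3.4) gives

$$E(u^*)\le0.21\,\eta,\qquad E(u^*)\le\frac1{400\,q^2}=\delta^2 .$$

Because $\beta=1$, every $\lambda_i$ is at least one. Hence $\xi_i^2$, $\zeta_i^2$ and $2\kappa_0$, evaluated at $u^*$, are at most $E(u^*)\le\delta^2$. Lemma 3.1 applies and shows that the step $u^*$ decreases $V_1$ by at least

$$0.98\,\eta-0.42\,\eta\ge0.56\cdot0.91\,D\ge D/2 .$$

Minimizing again over $t$ can only lower the value. Thus either $x^{k+1}$ is a solution or

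$$\overline V_1(z(x^{k+1}))\le\overline V_1(z(x^k))-D/2 .$$

This proves the first inequality of the theorem. The second follows from Lemma 3.2, since $6N/D=1500\,N^{3/4}q^{3/2}$. □

An unbounded solution set can be treated by a fixed regularization, and this leads back to the equations (1.2).

**Corollary 3.4.** *Suppose that the monotone affine problem (1.1) has a solution. Let $0<\rho\le1/2$, and apply Algorithm 1 to the pair $(H+\rho F,\ F+\rho H)$ from any $x^0$. After*

$$O\Big(N^{3/4}q^{3/2}\ln\frac{B\,(1+\|z(x^0)\|)}{\rho}\Big)$$

*iterations, with an absolute implied constant, the residual of the original problem is at most $4B\rho$. The regularized problem has a unique solution, and it is a root of (1.2) with $p=1$.*

*Proof.* The regularization replaces $z=(a,b)$ by $\tilde z=(\tilde a,\tilde b):=(a+\rho b,\,b+\rho a)$. For $d\in L$,

$$\langle d^a+\rho d^b,\ d^b+\rho d^a\rangle\ge\rho\|d\|^2. \tag{3.6}$$

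Hence $x\mapsto\tilde a$ is invertible. In the variable $\tilde a$, the new problem is a linear complementarity problem with a positive definite matrix. Such a problem has exactly one solution [2, Section 3.1].

At this solution, for each $i$, either $a_i=-\rho b_i$ with $b_i\ge0$, or $b_i=-\rho a_i$ with $a_i\ge0$. In both cases $\rho a_ib_i+[-a_i]_+^2+[-b_i]_+^2=0$, which is (1.2) with $p=1$.

Let $z^*=z(x^*)$. Its image $\tilde z^*$ is nonnegative, and $\langle\tilde a^*,\tilde b^*\rangle=\rho\|z^*\|^2$. If $z=z(x)$ satisfies $r(\tilde z)\le\epsilon$, then (3.6) with $d=z-z^*$ gives

$$\rho\|z-z^*\|^2\le\epsilon+\rho\|z^*\|^2+\epsilon\|\tilde z^*\|_1\le\rho B^2+2\epsilon B. \tag{3.7}$$

Taking $\epsilon=1$ shows that the constant $R$ of the regularized problem is at most $3B/\rho$. Its initial residual is $O((1+\|z(x^0)\|)^2)$. By Theorem 3.3, we have $r(\tilde z)\le\rho$ after the stated number of iterations.

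Now (3.7) with $\epsilon=\rho$ gives $\|z\|\le3B$. Therefore $a_i=\tilde a_i-\rho b_i\ge-4B\rho$, and likewise $b_i\ge-4B\rho$. Finally, $(1+\rho^2)\langle a,b\rangle\le\langle\tilde a,\tilde b\rangle\le\rho$. □

### 3.3. A Gauss–Newton Method

The term $-\sum\ln w_i$ was needed above so that the Hessian would keep the step short. In a Gauss–Newton method, the Jacobian of the system can do this instead. We therefore take $\beta=0$ in this subsection, which also removes the boundedness assumption.

We use the following theorem of Nash [12]. *Every Riemannian manifold of dimension $m$, compact or not, has a $C^1$ isometric embedding in $\mathbb R^{2m+1}$.*

**Proposition 3.5.** *There is a continuously differentiable map $\Phi:\mathbb R^{2n}\to\mathbb R^{8n+2}$, depending only on $n$, such that $\|\Phi\|^2=f_0$ and*

$$\|\Phi(z)+\nabla\Phi(z)d\|^2=f_0(z)\min_\alpha\Big\{\Big(1+\frac{\gamma(d,\alpha)}{2D_0}\Big)^2+|(d,\alpha)|^2\Big\} \tag{3.8}$$

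*for all $z\notin\mathcal C$ and $d\in\mathbb R^{2n}$. The forms are evaluated at $(z,t(z))$.*

*Proof.* The expression $g_z(d):=\min_\alpha|(d,\alpha)|^2$ is a positive definite quadratic form in $d$ that depends smoothly on $z\notin\mathcal C$. Put $\ell:=4n+1$. Nash's theorem, applied to each connected component, gives a $C^1$ map $\omega:\mathbb R^{2n}\setminus\mathcal C\to\mathbb R^\ell$ with $\|\nabla\omega(z)d\|^2=g_z(d)$. Define

$$U:=\ell^{-1/2}\big(\cos(\sqrt\ell\,\omega_j),\ \sin(\sqrt\ell\,\omega_j)\big)_{j=1}^{\ell}.$$

Then $\|U\|=1$, $\langle U,\nabla U\,d\rangle=0$ and $\|\nabla U\,d\|^2=g_z(d)$.

Set $\Phi:=\sqrt{f_0}\,U$ outside $\mathcal C$ and $\Phi:=0$ on $\mathcal C$. By (2.5), outside $\mathcal C$,

$$\Phi+\nabla\Phi\,d=\sqrt{f_0}\,\Big[\Big(1+\frac{\gamma}{2D_0}\Big)U+\nabla U\,d\Big].$$

This gives (3.8), because $\gamma$ does not depend on $\alpha$.

By (2.8), $\Phi=O(r^{150})$ and $\nabla\Phi=O(r^{144})$ near each point of $\mathcal C$. Hence $\Phi$ is continuously differentiable there as well. □

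Let $\mathcal G(x):=\Phi(-H(x),-F(x))$. The system $\mathcal G(x)=0$ is equivalent to (1.1), and $\|\mathcal G\|^2=\Psi_0$ is convex.

**Algorithm 2.** Choose any $x^0\in\mathbb R^n$. While $r(x^k)>0$, set

$$x^{k+1}:=x^k+\operatorname*{argmin}_{h\in\mathbb R^n}\|\mathcal G(x^k)+\nabla\mathcal G(x^k)h\|^2 .$$

We have no closed formula for $\Phi$, but the algorithm does not need one. By (3.8), its step solves an explicit linear least-squares problem with $2n+3$ rows in the $n+1$ unknowns $(h,\alpha)$.

**Theorem 3.6.** *Suppose that the monotone affine problem (1.1) has a solution. Then Algorithm 2 is well defined from every starting point. For all $k\ge0$ it satisfies $\|\mathcal G(x^{k+1})\|\le e^{-1/2}\|\mathcal G(x^k)\|$ and*

$$\min\{r(x^k),1\}\le B\big(4+8r(x^0)\big)\exp\Big(-\frac{k}{1500\,N^{1/2}q}\Big).$$

*Proof.* Write $D=D_0$, and suppose that $x^k$ is not a solution. By (3.8), the step is determined by the unique minimizer $u^*$ of

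$$\Big(1+\frac{\gamma(u)}{2D}\Big)^2+|u|^2\qquad\text{over }u\in L\times\mathbb R .$$

Among the vectors with $\gamma(u)=-\eta$, the one of least norm is $\eta\hat u$, where $\hat u$ is given by Lemma 2.5. Minimizing over $\eta$ gives

$$u^*=\eta\hat u,\qquad \eta=\frac{2D}{1+4D^2|\hat u|^2}.$$

By (2.9), $2D|\hat u|\le8/(500q)$. Hence $1.99D\le\eta\le2D$ and $|u^*|\le\delta$. Moreover,

$$E(u^*)\le\eta\cdot2D\cdot\frac{44q}{\sqrt N}\le0.18\,\eta .$$

By (2.4), Lemma 3.1 applies. The step $u^*$ decreases $V_0$ by at least $(0.98-0.36)\eta\ge D$. Thus either $x^{k+1}$ is a solution or

$$\overline V_0(z(x^{k+1}))\le\overline V_0(z(x^k))-D .$$

This proves the first inequality. The second follows from Lemma 3.2, since $3N/D=1500\,N^{1/2}q$. □

## 4. Concluding Remarks

The residual bounds use only the decrease of the penalty function. They remain valid if each new iterate is replaced by any point with no larger value, for example one found by an exact line search. We have not optimized the constants, analyzed rounding errors or carried out numerical tests.

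Convexity cannot be extended to the uniform P-functions considered in [18]. Suppose that $f\ge0$ is continuous on $\mathbb R^4$ and vanishes exactly on $\mathcal C$. For $\varepsilon>0$, the points $((0,1),(0,0))$ and $((\varepsilon,0),(\varepsilon,1))$ lie on the graph of an affine map $a\mapsto b$ with the P-matrix

$$\begin{pmatrix}1&0\\2/\varepsilon&1\end{pmatrix}.$$

If $f$ were convex on all these graphs, letting $\varepsilon\to0$ would force $f$ to vanish at $((0,\tfrac12),(0,\tfrac12))\notin\mathcal C$.

We do not know whether another fixed convex penalty function would lower the exponent $3/4$ for Newton's method to $1/2$.
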